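# THE MINIMUM SIZE OF A GLOBALLY CONVERGENT FILTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A filter method stores the objective values and infeasibilities of some former iterates. Gonzaga, Karas and Vanti suggested that their method introduces as few such pairs as global convergence allows. We determine the minimum for their two-phase algorithm, over all rules for inserting and deleting pairs of iterates. The bounds are worst-case, under Lipschitz gradients, bounded iterates and models, and an efficient feasibility phase. To reach accuracy $\varepsilon$, $\Theta(\varepsilon^{-2})$ insertions are necessary and sufficient, which confirms the suggestion up to a constant factor. The number of pairs that must be held at one time is $2\log(1/\varepsilon)/\log(1/\beta)+O(1)$, where $\beta$ is the factor by which the filter requires infeasibility to fall. A new rule attains this size, while the original filter may hold $\Omega(\varepsilon^{-2})$ undominated pairs. In particular, no such filter of bounded size is globally convergent, even with exact Newton steps. For a class of wider envelopes we find the minimum size up to a factor $1+o(1)$.

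## 1. Introduction

Our subject is the memory that a filter method needs in order to solve

$$(P)\qquad \text{minimize } f_0(x)\quad\text{subject to}\quad f_{\mathcal E}(x)=0,\quad f_{\mathcal I}(x)\le 0,$$

where $f_0,\dots,f_m:\mathbb R^n\to\mathbb R$ are continuously differentiable. The infeasibility $h(x)$ is an $\ell_p$ norm of the vector with entries $f_i(x)$, $i\in\mathcal E$, and $\max\{0,f_i(x)\}$, $i\in\mathcal I$.

**Filter algorithms.** Fletcher and Leyffer [6] replaced the merit function by a list of pairs $(f_0(x^k),h(x^k))$. A trial point is rejected when it fails to improve, by a small margin, on either coordinate of some stored pair. Global convergence was proved for trust region SQP methods in [5, 7], for line search methods in [17], and for methods with unspecified internal algorithms in [8, 15]. These proofs let the list grow without bound.

Gonzaga, Karas and Vanti [8] store a pair only when an iteration fails to decrease $f_0$. They call the resulting number of pairs "perhaps the minimum possible" for guaranteeing a stationary accumulation point. Any finite number of insertions can be skipped without harming their proof, so we read this as a statement about the worst case. There are two things to count: the *insertions*, and the *size*, which is the largest number of pairs held at one time.

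**Results.** We keep the algorithm of [8] and allow any rule for inserting and deleting pairs of iterates. Let $\alpha\in(0,1)$ be the margin parameter, and put

$$\beta=1-\alpha,\qquad \ell(\varepsilon)=\frac{2\log(1/\varepsilon)}{\log(1/\beta)}.$$

Under (H1)–(H4) below, and provided the feasibility phase does not fail, the worst-case cost of reaching an $\varepsilon$-stationary iteration is as follows.

- The minimum size is $\ell(\varepsilon)+O(1)$ (Theorems 3.2 and 4.3). Thus $s$ pairs guarantee an accuracy of order $\beta^{s/2}$, and no better.
- The minimum number of insertions is $\Theta(\varepsilon^{-2})$, and the original rule attains this order. Its size, however, can also be of order $\varepsilon^{-2}$ (Theorems 3.2 and 4.4).
- A single rule attains both minima. With a slightly broader insertion test and one more hypothesis from [8], all its accumulation points are stationary (Theorem 3.3).
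- Widening the margin in $f_0$ reduces the minimum size but leaves it unbounded, as long as the margin vanishes with $h$. For the margin $h^p$, $0<p<1$, it is $(1+o(1))\log\log(1/\varepsilon)/\log(1/p)$ (Theorem 5.2).

The lower bounds hold even for rules that are randomized or know the problem. They use Newton's method on smooth problems in two variables, whose second derivatives are bounded uniformly in $\varepsilon$ but whose third derivatives are not. Theorem 4.5 shows that the obstruction also appears on fixed, regular problems. With a concave objective, equality constraints, exact restoration and linear models, an infinite run with a bounded filter cannot converge to a unique nondegenerate global minimizer.

**Related work.** Funnel methods [9, 10] keep only an upper bound on $h$, which amounts to an artificial pair $(-\infty,\bar H)$. Such a bound is also available in [6, 8]. Our lower bounds do not apply to artificial pairs. They show that a method with bounded storage must depart in some such way from comparison with former iterates. Iteration complexity is known for a trust funnel method [4] and for inexact restoration with a merit function [2]. We know of no earlier lower bound valid for all filter update rules.

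Several ideas are borrowed. Keeping one representative in each cell of a geometric grid is standard in the approximation of Pareto sets [11, 14]. The upper bound on insertions is a quantitative form of the packing argument in [5, 7]. The lower bound on size resembles the paging argument of Sleator and Tarjan [16] and the entanglement game of Berwanger and Grädel [1]. Building examples by Hermite interpolation follows Cartis, Gould and Toint [3].

**Structure of the paper.** Section 2 states the algorithm and a criterion for convergence. Section 3 presents the new rule, and Section 4 proves the lower bounds. Section 5 treats wider margins, using a lemma proved in the Appendix.

**Hypotheses.** The algorithm generates iterates $x^k$, restored points $z^k$ and symmetric model matrices $B_k$. We assume the following for some $\Lambda\ge1$.

(H1) All $x^k$ and $z^k$ lie in a compact convex set $X$, on which $|f_0|\le\Lambda$ and $h\le\Lambda$.

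(H2) Within distance $1$ of $X$, each $\nabla f_i$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.

(H3) $\|z^k-x^k\|\le\Lambda h(x^k)$.

(H4) $\|B_k\|\le\Lambda$.

These correspond to (H1), (H2), (H5) and (H8) of [8]. Condition (H3) is the efficiency requirement of inexact restoration [12].

**Optimality conditions.** Let $A_{\mathcal E}$ and $A_{\mathcal I}$ be the constraint Jacobians. Define

$$L(z)=\{z+d \mid A_{\mathcal E}(z)d=0,\ \ f_{\mathcal I}(z)+A_{\mathcal I}(z)d\le\max\{0,f_{\mathcal I}(z)\}\},$$

$$d_c(z)=P_{L(z)}(z-\nabla f_0(z))-z,\qquad \chi(z)=\|d_c(z)\|,$$

where $P$ is the orthogonal projection. A feasible point is *stationary* if $\chi$ tends to zero along some sequence converging to it [13]. Under the Mangasarian–Fromovitz condition this is equivalent to the KKT conditions [8, Lemma 1.1].

Iteration $k$ is *$\varepsilon$-stationary* if $h(x^k)\le\varepsilon^2$ and $\chi(z^k)\le\varepsilon$. We denote by $k_\varepsilon$ the first iteration that is $\varepsilon$-stationary or at which the algorithm stops.

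**Notation.** We write $f^k=f_0(x^k)$ and $h^k=h(x^k)$. Norms in $\mathbb R^n$ are Euclidean, and $G^{\circ s}$ is the $s$-fold composition of $G$. Except in Theorems 3.3 and 4.5, constants depend only on $\Lambda$, $m$ and the parameters of the algorithm. They do not depend on $\varepsilon$ or on the diameter of $X$.

## 2. The algorithm

A *margin* is a nondecreasing function $\gamma:(0,\infty)\to(0,\infty)$ such that $\gamma(t)/t$ is nonincreasing and $\gamma(t)\to0$ as $t\to0$. Such a function is continuous. The *standard margin*, used in [8], is $\gamma(t)=\alpha t$. A stored pair $(f',h')$ *forbids* $x$ if

$$f_0(x)\ge f'-\gamma(h')\quad\text{and}\quad h(x)\ge\beta h'. \tag{2.1}$$

At iteration $k$, a point $x$ is *forbidden* if a pair of the filter $F_k$ forbids it, or if

$$f_0(x)\ge f^k-\alpha h^k\quad\text{and}\quad h(x)\ge\beta h^k. \tag{2.2}$$

**ALGORITHM 2.1.** *Filter algorithm with an arbitrary update rule.*

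Data: $x^0$, $\alpha$, $\gamma$, $F_0=\emptyset$. For $k=0,1,\dots$:

1. *Feasibility phase.* If $h^k=0$, set $z^k=x^k$. Otherwise find a point $z^k$, not forbidden, with $h(z^k)<\beta h^k$. Stop with failure if none is found.
2. *Optimality phase.* If $\chi(z^k)>0$, obtain $x^{k+1}$ from Algorithm 2.2. If $\chi(z^k)=0$, stop with success when $h(z^k)=0$, and set $x^{k+1}=z^k$ when $h(z^k)>0$.
3. *Filter update.* Choose $F_{k+1}\subset F_k\cup\{(f^k,h^k)\}$, storing only pairs with positive infeasibility.

A *rule* is any way of making the choice in step 3. As in [8], no stored pair forbids a feasible point. The *original rule* inserts $(f^k,h^k)$ exactly when $f^{k+1}\ge f^k$. It deletes a pair only when its region (2.1) is contained in that of another pair.

**ALGORITHM 2.2.** *Optimality step.*

Data: $\eta\in(0,1)$, $\xi>0$, $\Delta_{\min}\in(0,1]$, and an initial radius $\Delta\ge\Delta_{\min}$.

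1. Choose $d$ with $z^k+d\in L(z^k)$, $\|d\|\le\Delta$ and
$$\mathit{pred}:=-\nabla f_0(z^k)^Td-\tfrac12d^TB_kd\ \ge\ \xi\,\chi(z^k)\min\{\chi(z^k),\Delta\}.$$
2. If $z^k+d$ is not forbidden and $\mathit{ared}:=f_0(z^k)-f_0(z^k+d)>\eta\,\mathit{pred}$, return $x^{k+1}=z^k+d$. Otherwise halve $\Delta$ and go to step 1.

Since $-\nabla f_0^Td_c\ge\chi^2$, a multiple of $d_c(z^k)$ satisfies step 1 with $\xi=1/(2\Lambda)$. So does an exact minimizer of the model.

The loop is finite. For small $\Delta$ the test on $\mathit{ared}$ holds, and no stored pair forbids points near $z^k$. Condition (2.2) fails near $z^k$ if $h^k>0$, and fails after any decrease of $f_0$ if $h^k=0$.

Fix $\vartheta\in[0,\alpha]$, and call $k$ an *$h$-iteration* if $f^{k+1}\ge f^k-\vartheta h^k$. The original rule uses $\vartheta=0$.

**FACT 2.3.** *Let $M=\Lambda^2$.*

*(i) $f^{k+1}\le f_0(z^k)\le f^k+Mh^k$.*

*(ii) Either $h^{k+1}<\beta h^k$ or $f^{k+1}<f^k-\alpha h^k$. At an $h$-iteration the first alternative holds, and so $h^k>0$.*

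*(iii) If the filter changes only at $h$-iterations, then no pair of $F_k$ forbids $x^k$.*

Here (i) follows from (H2) and (H3), (ii) follows from (2.2), and (iii) follows from (ii).

The next lemma is a quantitative version of [8, Lemma 3.5]. It uses the *filter slack*

$$H_k=\min\big(\{1\}\cup\{\beta h'\mid (f',h')\in F_k,\ f'-\gamma(h')\le f^k\}\big)>0.$$

**LEMMA 2.4.** *Suppose that the filter changes only at $h$-iterations. There are constants $c_1\in(0,1]$ and $c_2>0$ such that, if $\varepsilon\in(0,1]$, $\chi(z^k)\ge\varepsilon$ and $h^k\le c_1\varepsilon^2$, then*

$$f^k-f^{k+1}>\alpha h^k+c_2\,\varepsilon\min\{\varepsilon,\sqrt{H_k}\}. \tag{2.3}$$

*In particular, an $h$-iteration that is not $\varepsilon$-stationary has $h^k>c_1\varepsilon^2$.*

*Proof.* By (H2), (H4) and the definition of $L(z^k)$, there is a constant $C$ such that every trial step with $\Delta\le1$ satisfies

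$$|\mathit{ared}-\mathit{pred}|\le C\Delta^2,\qquad h(z^k+d)\le h(z^k)+C\Delta^2. \tag{2.4}$$

Choose $\theta\in(0,\Delta_{\min}]$ with $C\theta<(1-\eta)\xi$ and $C\theta^2<\alpha$. Put $r=\theta\min\{\varepsilon,\sqrt{H_k}\}$. Fact 2.3(iii) and $h^k\le1$ give $h^k\le H_k$, and hence $\varepsilon r\ge\theta h^k/\sqrt{c_1}$. We can therefore fix $c_1$ so that

$$(M+\alpha)h^k\le\eta\xi\varepsilon r/4. \tag{2.5}$$

A trial step with $\Delta>r/2$ has $\mathit{pred}\ge\xi\varepsilon r/2$. If it passes the test on $\mathit{ared}$, then by Fact 2.3(i) and (2.5),

$$f_0(z^k+d)<f^k+Mh^k-\eta\xi\varepsilon r/2\le f^k-\alpha h^k-\eta\xi\varepsilon r/4. \tag{2.6}$$

Suppose that the loop reaches a radius $\Delta\in(r/2,r]$. Then $\mathit{pred}\ge\xi\varepsilon\Delta$ and $C\Delta^2<(1-\eta)\xi\varepsilon\Delta$, so the test on $\mathit{ared}$ is passed and (2.6) holds. Consequently neither (2.2) nor a pair with $f'-\gamma(h')>f^k$ forbids the trial point. The other pairs do not forbid it either, because

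$$h(z^k+d)\le\beta H_k+C\theta^2H_k<H_k.$$

The loop therefore ends with a radius greater than $r/2$, and (2.6) gives (2.3) with $c_2=\eta\xi\theta/4$.

Finally, an iteration with $h^k\le c_1\varepsilon^2$ that is not $\varepsilon$-stationary has $\chi(z^k)>\varepsilon$. By (2.3) it is not an $h$-iteration. □

**THEOREM 2.5.** *Consider an infinite run in which the filter changes only at $h$-iterations. Suppose that, for each $t>0$, only finitely many $h$-iterations have $h^k>t$. Then for every $\varepsilon>0$ infinitely many iterations are $\varepsilon$-stationary, and $(x^k)$ has a stationary accumulation point.*

*Proof.* Assume that, for some $\varepsilon\in(0,1]$, no iteration with large index is $\varepsilon$-stationary. By Lemma 2.4 and the hypothesis, there are finitely many $h$-iterations. After the last one the filter is fixed, $H_k$ is bounded away from zero, and $f^k$ decreases. Thus $f^k-f^{k+1}\to0$.

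By (2.3), $h^k>c_1\varepsilon^2$ for all large $k$. Fact 2.3(ii) then gives $h^{k+1}<\beta h^k$ for all large $k$, a contradiction.

Hence $h^k\to0$ and $\chi(z^k)\to0$ along a subsequence. By (H1) and (H3), $x^k$ and $z^k$ have a common limit along a further subsequence, and this limit is stationary. □

## 3. A filter with one pair per scale

In this section the margin is standard. Divide the positive values of $h$ into the *classes* $(\beta^{i+1},\beta^i]$, $i\in\mathbb Z$.

**RULE 3.1.** At an $h$-iteration, delete the stored pair in the class of $h^k$, if there is one, and insert $(f^k,h^k)$. At other iterations leave the filter unchanged.

The deleted pair need not be dominated, so a forbidden point may become acceptable again. What survives is monotonicity within each class.

Let $k<l$ be consecutive $h$-iterations of the class $(\beta^{i+1},\beta^i]$. Then $(f^k,h^k)\in F_l$, and this pair does not forbid $x^l$. Since $h^l>\beta^{i+1}\ge\beta h^k$, we obtain

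$$f^l<f^k-\gamma(h^k)\le f^k-\gamma(\beta^{i+1}). \tag{3.1}$$

The same inequality holds for the original rule, under which the union of the regions (2.1) never shrinks.

**THEOREM 3.2.** *Assume (H1)–(H4) and use Rule 3.1 with the standard margin. Every infinite run has a stationary accumulation point. For $\varepsilon\in(0,1/2]$:*

*(i) $|F_k|\le\ell(\varepsilon)+O(1)$ for all $k\le k_\varepsilon$;*

*(ii) there are $O(\varepsilon^{-2})$ insertions before iteration $k_\varepsilon$;*

*(iii) $k_\varepsilon=O(\varepsilon^{-2}\log^2(1/\varepsilon))$.*

*Bounds (ii) and (iii) also hold for the original rule.*

*Proof.* By (3.1), class $i$ has at most $1+2\Lambda/(\alpha\beta^{i+1})$ $h$-iterations. Thus Theorem 2.5 applies.

By Lemma 2.4, every $h$-iteration before $k_\varepsilon$ has $h^k\in(c_1\varepsilon^2,\Lambda]$. This interval meets $\ell(\varepsilon)+O(1)$ classes, which proves (i). Summing the bounds for these classes gives (ii).

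For (iii), Fact 2.3(i) shows that the $h$-iterations of class $i$ raise $f_0$ by a total of at most

$$M\beta^i\big(1+2\Lambda/(\alpha\beta^{i+1})\big)=O(1).$$

So the increases of $f^k$ before $k_\varepsilon$ add up to $O(\log(1/\varepsilon))$, and by (H1) so do the decreases.

Call an iteration productive if it decreases $f_0$ by at least $c_3\varepsilon^2$, where $c_3=\min\{\alpha c_1,c_2\sqrt{\beta c_1}\}$. There are $O(\varepsilon^{-2}\log(1/\varepsilon))$ productive iterations before $k_\varepsilon$.

For $k<k_\varepsilon$ we have $H_k\ge\beta c_1\varepsilon^2$. An unproductive iteration therefore has $h^k>c_1\varepsilon^2$ by (2.3), and then $h^{k+1}<\beta h^k$ by Fact 2.3(ii). At most $O(\log(1/\varepsilon))$ such iterations can be consecutive, which proves (iii). □

The second convergence result of [8] also survives the deletions. It needs the following hypothesis, called (H7) there.

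(H5) Each feasible non-stationary point has a neighborhood $V$ and a constant $c>0$ such that $f_0(z^k)-f^{k+1}\ge c\|x^{k+1}-z^k\|$ whenever $x^k\in V$.

**THEOREM 3.3.** *In an infinite run as in Theorem 3.2, $(f^k)$ converges. If $\vartheta>0$ and (H5) holds, then every accumulation point of $(x^k)$ is stationary.*

*Proof.* Fix $i$, and take $k_0$ such that all $h$-iterations from $k_0$ on have $h^k\le\beta^i$. Given $l>k\ge k_0$, let $k_1<\dots<k_{r+1}=l$ be the indices $a\in[k,l]$ for which $f^a=\min_{a\le b\le l}f^b$. Then $f^{k_1}\le f^k$ and

$$f^{k_j}\le f^{k_{j+1}}\le f^{k_j+1}\le f^{k_j}+Mh^{k_j},\qquad j=1,\dots,r.$$

So $k_1,\dots,k_r$ are $h$-iterations with nondecreasing objective values. By (3.1) they belong to distinct classes. Hence

$$f^l-f^k\le M(\beta^i+\beta^{i+1}+\cdots)=M\beta^i/\alpha.$$

Since $i$ is arbitrary, the bounded sequence $(f^k)$ converges.

The rest adapts [8, Lemma 4.4]. Let $\vartheta>0$. At iterations that are not $h$-iterations, $\vartheta h^k<f^k-f^{k+1}$. Since each class has finitely many $h$-iterations, it follows that $h^k\to0$.

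Suppose that $\bar x$ is a non-stationary accumulation point. It is feasible, so $\chi\ge\varepsilon$ near $\bar x$ for some $\varepsilon\in(0,1]$. Choose a small ball $V$ of radius $\rho$ about $\bar x$. For large $k$ with $x^k\in V$, (2.3) holds and the filter does not change. By (H3), (H5), Fact 2.3(i) and (2.3),

$$\|x^{k+1}-x^k\|\le\Lambda h^k+(f^k-f^{k+1}+Mh^k)/c\le C(f^k-f^{k+1}).$$

While the iterates stay in $V$, the decreases in (2.3) are bounded away from zero, so the iterates must leave $V$. Each late passage from within $\rho/2$ of $\bar x$ to the outside of $V$ decreases $f_0$ by at least $\rho/(2C)$. This contradicts the convergence of $(f^k)$. □

## 4. Lower bounds

Our two examples have the form of the graphical example in [8]:

$$\text{minimize } y\quad\text{subject to}\quad y-\varphi(u)=0,\qquad x=(u,y)\in\mathbb R^2. \tag{4.1}$$

The constraint gradient never vanishes, and $\chi=|\varphi'|/\sqrt{1+\varphi'^2}$.

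**The internal algorithms.** The feasibility phase sends $(u,y)$ to $(u,\varphi(u))$. It never fails, and it satisfies (H3).

The optimality phase uses the exact Hessian of the Lagrangian, $B_k=\operatorname{diag}(\varphi''(u),0)$, and minimizes the model exactly. In our examples $\varphi''(u)>0$ at every point visited. The Newton step is then the tangential step with horizontal component $-\varphi'(u)/\varphi''(u)$.

The initial radius is the length of the Newton step times the least power $2^j$, $j\ge0$, that makes it at least $\Delta_{\min}$. Thus Algorithm 2.2 tries the Newton step, then half of it, and so on. Since $f_0$ is linear, $\mathit{ared}>\mathit{pred}>0$, and a step is rejected only if its endpoint is forbidden. We call these algorithms the *Newton phases*.

We shall prescribe $\varphi$ at finitely many nodes. Given a node $v$ and a target $(u',y')$ with $u'\ne v$ and $y'<\varphi(v)$, we say that $v$ *points to* the target if

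$$\varphi'(v)=\frac{y'-\varphi(v)}{u'-v},\qquad \varphi''(v)=\frac{\varphi(v)-y'}{(u'-v)^2}. \tag{4.2}$$

Write $[v]=(v,\varphi(v))$. When (4.2) holds, the Newton step from $[v]$ ends exactly at the target.

**LEMMA 4.1.** *Let finitely many intervals $[v-r_v,v+r_v]$ be disjoint. At each center $v$, prescribe a value, a first derivative and a second derivative bounded in modulus by $Cr_v^2$, $Cr_v$ and $C$. Then some $C^\infty$ function has these data and satisfies $|\varphi^{(j)}|\le C'(\max_v r_v)^{2-j}$ for $j=0,1,2$, where $C'$ depends only on $C$.*

*Proof.* Fix a smooth function $\zeta$, supported in $(-1,1)$ and equal to $1$ near $0$. Let $Q_v$ be the quadratic with the prescribed data at $v$. Take $\varphi(u)=\sum_v\zeta((u-v)/r_v)\,Q_v(u)$ and differentiate. □

**LEMMA 4.2.** *Let $0<a_0<\dots<a_N$ with $a_{i+1}\le\rho a_i$, where $\rho\ge1$. Let $g$ be nondecreasing, with $g(t)\ge t$ for $t\ge a_0$. If $\{a_0,\dots,a_{N-1}\}$ is a union of at most $s$ nonempty sets $S$, each satisfying $\max S\le g(\min S)$, then $a_N\le(\rho g)^{\circ s}(a_0)$.*

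*Proof.* Use induction on $s$, the case $N=0$ being trivial. If $a_N\le g(a_0)$, we are done. Otherwise let $a_i$ be the first term above $g(a_0)$, so that $a_i\le\rho g(a_0)$. A set containing $a_0$ contains none of $a_i,\dots,a_{N-1}$. Apply the induction hypothesis to these terms and the traces of the other sets. □

### 4.1. The size of the filter

The example has $N$ infeasible *traps*, one at each scale of $h$. The method passes them in order, and any trap that is not forbidden sends it back to the start.

**THEOREM 4.3.** *For every sufficiently small $\varepsilon>0$ there are a problem (4.1) with $\varphi\in C^\infty$, a starting point and a number $\delta=\Theta(\varepsilon)$ with the following properties. For any rule and any margin, the run with the Newton phases satisfies (H1)–(H4) with $\Lambda$ depending only on $\alpha$, and $\varphi''=\Theta(1)$ at all its iterates. Suppose that $|F_k|\le s$ for all $k$, and that either*

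*(i) the margin is standard and $s<\ell(\delta)=\ell(\varepsilon)+O(1)$, or*

*(ii) $G^{\circ s}(\delta^2)<1$, where $G(t)=2(t+\gamma(t))/\beta$.*

*Then the run is infinite, $\chi(z^k)>\varepsilon$ for all $k$, and no accumulation point is stationary.*

For fixed $s$, condition (ii) holds when $\varepsilon$ is small. Hence, whatever the margin, no rule of bounded size is globally convergent.

*Proof.* *The nodes.* Let $\delta\in(0,1)$, $N=\lceil\ell(\delta)\rceil$ and

$$a_i=\delta^2\beta^{-i}(2-2^{-i}),\qquad i=0,\dots,N.$$

Then

$$a_0=\delta^2,\qquad 1\le a_N\le2/\beta,\qquad a_i<\beta a_{i+1}\le2a_i. \tag{4.3}$$

Put $\omega=\min\{1,\log_2(1/\beta)/40\}$. Choose successively $v_i\in[\sqrt{a_i},2\sqrt{a_i}]$ so that

$$|\log_2v_i-\log_2v_j-\sigma|\ge\omega\qquad\text{for all } j<i,\ \sigma\in\{-1,0,1\}.$$

To see that this is possible, note that only indices $j$ with $a_j>a_i/64$ impose a restriction. There are at most $6/\log_2(1/\beta)$ of them. Each excludes a set of length at most $6\omega$ from the unit interval available to $\log_2v_i$, so the total excluded length is less than $1$.

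Let $w_{-1}=0$, and let $w_i=v_i/2$ for $0\le i<N$. The nodes are the $v_i$ and the $w_i$. Any two positive nodes differ by a factor of at least $2^\omega$.

*The function.* Define the traps $q_i=(0,-a_i)$ for $0\le i<N$, and set

$$\varphi(0)=0,\qquad \varphi(v_i)=-(1-\alpha/2)a_i,\qquad \varphi(w_i)=-(1-\alpha/4)a_i\quad(i\ge0).$$

Then $[w_i]$ is the midpoint of $[v_i]$ and $q_i$. Prescribe the derivatives as follows:

- $w_{i-1}$ points to $[v_i]$, for $0\le i\le N$;
- $v_i$ points to $q_i$, for $0\le i<N$;
- $\varphi'(v_N)=0$ and $\varphi''(v_N)=1$.

By (4.3), in the first two cases the vertical drop lies in $[\alpha a_i/2,\,a_i]$. The horizontal distance is $\Theta(\sqrt{a_i})$. Hence (4.2) gives $|\varphi'|=\Theta(\sqrt{a_i})$ and $\varphi''=\Theta(1)$.

Apply Lemma 4.1 with $r_0=\delta/8$, and with $r_v$ a small fixed multiple of $v$ at each positive node. The resulting $\varphi$, $\varphi'$ and $\varphi''$ are bounded in terms of $\alpha$ alone. At every node other than $v_N$ we have $\chi\ge c\delta$, with $c>0$ depending only on $\alpha$. Take $\delta=2\varepsilon/c$.

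*The run.* Start at $x^0=[0]$. Stored pairs do not forbid feasible points. Condition (2.2) forbids none of the moves below, since each either decreases $f_0$ from a feasible point or goes from an infeasible point to a feasible one. The iterations are therefore these:

- from $[w_{i-1}]$ the method goes to $[v_i]$;
- from $[v_i]$, $i<N$, it goes to $q_i$, unless a stored pair forbids $q_i$, in which case it goes to $[w_i]$;
- from $q_i$ it is restored to $[0]$ and goes to $[v_0]$.

The hypotheses hold with $X$ a rectangle containing these points.

To reach $[v_N]$, the method must make an uninterrupted passage

$$[v_0],\ [w_0],\ [v_1],\ \dots,\ [v_N].$$

All these points are feasible, so nothing is inserted on the way. The filter held at the beginning of the passage must therefore forbid all $N$ traps.

The only pairs that can be stored are $(-a_j,a_j)$, $0\le j<N$. By (2.1) and (4.3), such a pair forbids $q_i$ exactly when

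$$a_j\le a_i\le a_j+\gamma(a_j). \tag{4.4}$$

For the standard margin, $a_{j+1}>a_j/\beta>(1+\alpha)a_j$. Each pair then forbids a single trap, and reaching $[v_N]$ requires $s\ge N\ge\ell(\delta)$. For any margin, (4.3), (4.4) and Lemma 4.2 show that it requires $1\le a_N\le G^{\circ s}(\delta^2)$.

Under (i) or (ii), the method therefore never reaches $[v_N]$. It stays forever in a finite set on which the continuous function $\chi$ exceeds $\varepsilon$. □

### 4.2. The number of insertions

We now place many traps of the same scale in a row.

**THEOREM 4.4.** *Let the margin be standard. For every sufficiently small $\varepsilon>0$ there are a problem (4.1) with $\varphi\in C^\infty$, a starting point and a set of $N=\Theta(\varepsilon^{-2})$ pairs with the following properties. For any rule, the run with the Newton phases satisfies (H1)–(H4) with an absolute constant $\Lambda$, and it inserts all $N$ pairs before any iteration with $\chi(z^k)\le\varepsilon$. The original rule inserts exactly these pairs, once each, and deletes none.*

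*Proof.* Let $\delta\in(0,1)$, $N=\lceil\delta^{-2}\rceil$ and $a_j=\delta^2(1+j/N)$. Use the nodes $u_j=4j\delta$ for $0\le j\le N$, together with $w_j=u_j+\delta$ and $v_j=u_j+2\delta$ for $0\le j<N$. Put $y_j=-4j\delta^2$ and

$$\varphi(u_j)=y_j,\qquad\varphi(v_j)=y_j-\tfrac12a_j,\qquad\varphi(w_j)=y_j-\tfrac34a_j,\qquad q_j=(u_j,\,y_j-a_j).$$

For $j<N$, let $u_j$ point to $[v_j]$, $v_j$ to $q_j$, and $w_j$ to $[u_{j+1}]$. Set $\varphi'(u_N)=0$ and $\varphi''(u_N)=1$.

All drops are $\Theta(\delta^2)$ and all horizontal distances are $\Theta(\delta)$. Apply Lemma 4.1 to the data of $\varphi(u)+\delta u$, with radii $\delta/3$. This gives uniform bounds on $\varphi'$ and $\varphi''$, and on $f_0$ and $h$ in $X=[0,u_N]\times[-10,0]$. As before, choose $\delta=\Theta(\varepsilon)$ so that $\chi>\varepsilon$ at every node except $u_N$.

Start at $[u_0]$. The point $[w_j]$ is the midpoint of $[v_j]$ and $q_j$. So the method alternates between $[v_j]$ and $q_j$ until a stored pair forbids $q_j$, and then proceeds through $[w_j]$ to $[u_{j+1}]$.

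The pair of an earlier trap $q_i$, $i<j$, does not forbid $q_j$, because

$$y_j-a_j\le y_i-a_i-4\delta^2<y_i-a_i-\alpha a_i.$$

Hence the pair of every trap must be inserted before $[u_N]$ is reached.

The objective increases exactly in the iterations from $q_j$ to $[v_j]$. The original rule therefore inserts each of these pairs once, and inserts nothing else. The corners $(y_j-(1+\alpha)a_j,\ \beta a_j)$ of their regions have strictly decreasing first coordinates and strictly increasing second coordinates. So no region contains another. □

*Remark.* On (4.1), the full SQP step from an infeasible point equals our two phases combined, and in both examples backtracking occurs only at feasible points. The examples therefore also describe SQP with exact Hessians and step halving, under the same acceptance tests and without second-order corrections.

Theorems 4.3(i) and 4.4 also give the same lower bounds for the slanting envelope of [7], in which the first inequality of (2.1) becomes $f_0(x)+\alpha h(x)\ge f'$. In both examples, the only available pair that forbids a trap is still its own.

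### 4.3. Nondegenerate minimizers

With linear models no special construction is needed. In the next theorem we even allow $F_k$ to be chosen afresh at each iteration, from the pairs of arbitrary infeasible points of $X$.

Let $\mathcal I=\emptyset$ and let the data be $C^2$. Assume that, for some $\nu\ge0$ and all $z,d$,

$$f_0(z+d)\le f_0(z)+\nabla f_0(z)^Td-\nu\|d\|^2. \tag{4.5}$$

Let $x^*$ be a KKT point with linearly independent constraint gradients, satisfying the second-order sufficient condition. Put $f^*=f_0(x^*)$, and assume that

$$f_0\ge f^*-Kh\quad\text{on }X \tag{4.6}$$

for some $K\ge0$. By local exact penalization and compactness, (4.6) holds when $x^*$ is the unique global minimizer.

**THEOREM 4.5.** *In this setting, assume (H1)–(H4) and use the standard margin. Consider an infinite run in which every $z^k$ is feasible, $B_k=0$, and the models are minimized exactly. Suppose that $x^k\to x^*$, and let $e_k=\|z^k-x^*\|$. Then, for infinitely many $k$,*

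$$|F_k|\ge\log_2\log(1/e_k)-O(1),\qquad\text{and}\qquad |F_k|=\Omega(\log(1/e_k))\ \text{ if }\nu>0.$$

*Proof.* Let $\mathcal L$ be the Lagrangian with the multiplier of $x^*$, and let $z$ be feasible and near $x^*$. Then $f_0(z)=\mathcal L(z)$, and $\chi(z)$ is the norm of the tangential component of

$$\nabla\mathcal L(z)=\nabla^2\mathcal L(x^*)(z-x^*)+o(\|z-x^*\|).$$

As $z\to x^*$, the direction of $z-x^*$ approaches the tangent space at $x^*$, where $\nabla^2\mathcal L(x^*)$ is positive definite. So there are $C_0,\mu>0$ such that, for large $k$,

$$f_0(z^k)\le f^*+C_0e_k^2,\qquad\chi(z^k)\ge\mu e_k.$$

Since the run does not stop, $e_k>0$. By (H3), $e_k\to0$, so $e_{k+1}\le e_k$ infinitely often. Fix a large $k$ of this kind, and write $e=e_k$ and $s=|F_k|$.

The trial step of radius $\Delta$ has length $\Delta$ and $\mathit{pred}=\chi(z^k)\Delta$. By (4.5) it passes the test on $\mathit{ared}$. The accepted radii $\Delta_k=\|x^{k+1}-z^k\|$ tend to zero, and by (H3) and (2.4),

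$$\Delta_k\le e_k+e_{k+1}+\Lambda h^{k+1}\le2e+\Lambda C\Delta_k^2.$$

Thus $\Delta_k\le4e$.

Fix $R>\max\{4,2C_0/\mu\}$. Let $a_0<\dots<a_{N-1}$ be the radii tried in $[Re,\Delta_{\min}]$, and put $a_N=2a_{N-1}$. Then $a_0<2Re$ and $a_N>\Delta_{\min}$. Each of the radii $a_0,\dots,a_{N-1}$ gave a forbidden point, with

$$f_0\le f^*-\tfrac12\mu e\Delta-\nu\Delta^2,\qquad h\le C\Delta^2.$$

There are at most $s+1$ pairs to consider, counting the one in (2.2). Suppose that $(f',h')$ forbids the trial points of two of these radii, $\Delta\le\Delta'$. By (4.6),

$$\tfrac12\mu e\Delta'+\nu\Delta'^2\le(K+\alpha)h'\le(K+\alpha)C\Delta^2/\beta.$$

Hence $\Delta'\le C_1\Delta^2/e$ for a constant $C_1\ge1$. If $\nu>0$, then also $\Delta'\le C_2\Delta$ for a constant $C_2\ge1$. Lemma 4.2 with $\rho=2$ gives, respectively,

$$\Delta_{\min}\le\frac{e}{2C_1}\,(4C_1R)^{2^{s+1}},\qquad \Delta_{\min}\le2Re\,(2C_2)^{s+1}.$$

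Taking logarithms completes the proof. □

## 5. Wider margins

Call a margin *wide* if $\gamma(t)/t\to\infty$ as $t\to0$. Wide margins lie between the standard filter and the funnel. Fix $\tau\in(0,1]$ with $\gamma(\tau)\ge2\tau$, so that $\gamma(t)\ge2t$ on $(0,\tau]$, and define

$$\gamma^*(t)=\min\{s\ge0\mid\gamma^{\circ s}(t)\ge\tau\}.$$

This number is finite and tends to infinity as $t\to0$. For $\gamma(t)=t^p$, $0<p<1$, it equals $\log\log(1/t)/\log(1/p)+O(1)$.

**The classes.** We use Rule 3.1 with coarser classes. Put $A=2M/\alpha$, and choose an integer $r\ge1$ such that $(i+1)\beta^{i-1}\le1/2$ for all $i\ge r$. Let $t_0$ be a power of $\beta$ so small that $\gamma(\beta^rt)\ge4At$ on $(0,t_0]$. By continuity we can choose successively $t_{j+1}\in(0,\beta^rt_j)$ with

$$\gamma(t_{j+1})=2At_j. \tag{5.1}$$

Above $t_0$ we keep the classes of Section 3. Below $t_0$ the classes are $I_j=(t_{j+1},t_j]$, $j\ge0$. The integers $r_j=\lceil\log_\beta(t_{j+1}/t_j)\rceil$ are at least $r$, and therefore

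$$(r_j+1)\,t_{j+1}\le t_j/2. \tag{5.2}$$

The objective values within a class $I_j$ need not decrease. The next lemma bounds how far they can rise.

**LEMMA 5.1.** *If all $h$-iterations with index in $[k,l)$ have infeasibility at most $t_j$, then $f^l-f^k\le At_j$. Moreover, each class has only finitely many $h$-iterations.*

*Proof.* Fix an upper bound on $l$ and use downward induction on $j$. For large $j$, an interval satisfying the hypothesis contains no $h$-iteration, and the claim is clear. Suppose that it holds for $j+1$.

Let $k_1<\dots<k_q$ be the $h$-iterations of class $I_j$ in $[k,l)$. If there are none, the induction hypothesis suffices. Otherwise put $k_{q+1}=l$. By the induction hypothesis and Fact 2.3(i),

$$f^{k_1}-f^k\le At_{j+1},\qquad f^{k_{a+1}}-f^{k_a}\le Mh^{k_a}+At_{j+1}\quad(1\le a\le q). \tag{5.3}$$

For $a<q$, the pair of iteration $k_a$ belongs to $F_{k_{a+1}}$ and does not forbid $x^{k_{a+1}}$. By (5.1),

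$$h^{k_{a+1}}<\beta h^{k_a}\qquad\text{or}\qquad f^{k_{a+1}}<f^{k_a}-2At_j. \tag{5.4}$$

Split $k_1,\dots,k_q$ into maximal blocks whose consecutive members satisfy the first alternative. A block has at most $r_j$ members, and their infeasibilities add up to at most $t_j/\alpha$. By (5.2), the bounds (5.3) for the members of one block add up to at most

$$Mt_j/\alpha+r_jAt_{j+1}\le At_j-At_{j+1}.$$

Between blocks the second alternative in (5.4) holds. So $f_0$ falls by at least $At_j$ from the start of one block to the start of the next. Only the initial segment and the last block can contribute an increase, and

$$f^l-f^k\le At_{j+1}+(At_j-At_{j+1})=At_j.$$

For the second claim, (3.1) handles the finitely many classes that meet $(t_0,\Lambda]$. Now use upward induction on $j$. After the last $h$-iteration with infeasibility above $t_j$, those of class $I_j$ form blocks as above. The blocks have bounded length, and their starting values fall by at least $At_j$ each time. By (H1) there are finitely many. □

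**THEOREM 5.2.** *Let $\gamma$ be a wide margin, and assume (H1)–(H4).*

*(i) Under Rule 3.1 with the classes above, every infinite run has a stationary accumulation point. The index $k_\varepsilon$ is finite, and $|F_k|\le(1+o(1))\,\gamma^*(\varepsilon^2)$ for all $k\le k_\varepsilon$, as $\varepsilon\to0$.*

*(ii) On the problems of Theorem 4.3, with the Newton phases, every rule that reaches an $\varepsilon$-stationary iteration holds at least $(1-o(1))\,\gamma^*(\varepsilon^2)$ pairs at some earlier time.*

*Proof.* (i) Convergence and the finiteness of $k_\varepsilon$ follow from Lemma 5.1 and Theorem 2.5. By Lemma 2.4, only classes meeting $(c_1\varepsilon^2,\Lambda]$ are used before $k_\varepsilon$. There are $O(1)$ of them above $t_0$.

Put $g=\gamma/(2A)$, so that $g(t_{j+1})=t_j$ and $g(t)\ge2t$ on $(0,t_0]$. If $t_j>c_1\varepsilon^2$, then at least $j$ applications of $g$ are needed to take $c_1\varepsilon^2$ to $t_0$ or above. Lemma A.1 gives $j\le(1+o(1))\gamma^*(\varepsilon^2)$.

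(ii) The proof of Theorem 4.3 shows that some earlier filter has a size $s$ with $G^{\circ s}(\delta^2)\ge1\ge\tau$. On $(0,\tau]$ we have $G\le3\gamma/\beta$. So at most $s$ applications of $3\gamma/\beta$ take $\delta^2$ to $\tau$ or above. Since $\delta$ is a constant multiple of $\varepsilon$, Lemma A.1 completes the proof. □

*Remark.* The constant $M$ need not be known. Start with the estimate $M=1$. Whenever $f^{k+1}>f^k+Mh^k$, double the estimate, empty the filter and rebuild the classes. By Fact 2.3(i) this happens $O(1)$ times. The size bound holds between restarts, and the convergence proof applies after the last one.

## Appendix. Counting iterates of a margin

**LEMMA A.1.** *Let $\gamma$ be wide, let $a,b>0$, and let $\tau'>0$ be such that $a\gamma(t)\ge2t$ on $(0,\tau']$. Let $S(t)$ be the least $s$ with $(a\gamma)^{\circ s}(bt)\ge\tau'$. Then $S(t)/\gamma^*(t)\to1$ as $t\to0$.*

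*Proof.* Both maps are nondecreasing, and each at least doubles its argument below its threshold. Hence lowering a threshold to another positive constant, or multiplying the starting point by a constant, changes the count by $O(1)$.

It remains to compare the counts $S_1$ and $S_2$ for two multiples $g_1=Cg_2$ of $\gamma$, with $C\ge1$. Clearly $S_1\le S_2+O(1)$.

Since $\gamma(\lambda t)\le\lambda\gamma(t)$ for $\lambda\ge1$, induction gives $g_1^{\circ i}\le C^ig_2^{\circ i}$. Fix $i\ge1$. As $t\to0$, we have $g_2^{\circ i}(t)\to0$ and $g_2(t)/t\to\infty$. So there is $\tau_i>0$ such that

$$g_1^{\circ i}(t)\le C^ig_2^{\circ i}(t)\le g_2^{\circ(i+1)}(t)\qquad\text{for }t\le\tau_i.$$

Thus $S_2\le(1+1/i)S_1+C_i'$, where $C_i'$ does not depend on $t$. Since $S_1\to\infty$ and $i$ is arbitrary, $S_2/S_1\to1$. □
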